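\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\x}{\boldsymbol{x}}
\newcommand{\X}{\boldsymbol{X}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\Pe}{P_{\rm e}}
\newcommand{\Er}{E_{\rm r}^{\rm cc}}
\newcommand{\Eex}{E_{\rm ex}^{\rm cc}}
\newcommand{\Es}{E^{\star}}
\newcommand{\En}{E_{\rm nest}}
\newcommand{\Rx}{R_{\rm x}}
\newcommand{\Rc}{R_{\rm c}}
\newcommand{\pix}{\pi_{\rm x}}

\title{The Limits of Expurgation for Random Codes\\ over Classical-Quantum Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how far the error exponent of a random code can be raised by discarding codewords. The channel is any classical-quantum (CQ) channel with a finite input alphabet and a finite-dimensional output, and the ensemble is i.i.d.\ or constant composition. The retained codewords and the measurement may be chosen freely after the code is drawn.

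The first result is that, at every positive rate except one zero-error threshold, the best nested code of the same rate almost surely has an exponent equal to the larger of the constant-composition random coding and expurgated exponents. This is a converse to expurgation that includes the rates below the critical rate.

The second result allows the mother code to be exponentially larger than the nested code. Consider a constant-composition ensemble, or an i.i.d.\ ensemble with a locally optimal input distribution. At rates above the expurgated region, the critical rate excepted, a sufficiently small excess rate brings no gain at all. Inside that region the same holds if the optimal joint distribution of codeword pairs is an irreducible positive definite matrix. If this matrix has a negative eigenvalue, every positive excess rate brings a gain.

The third result is a single-letter formula for the growth rate of the number of codewords that must be discarded to reach a given intermediate exponent of the average error probability.
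\end{abstract}

\section{Introduction}\label{sec:intro}

\subsection{Preliminaries}\label{sec:prelim}
A CQ channel assigns to each letter $x$ of a finite alphabet $\cX$ a density operator $\sigma^x$ on a finite-dimensional space $\mathcal H$. A word $\x\in\cX^n$ produces $\sigma^{\x}=\sigma^{x_1}\otimes\dots\otimes\sigma^{x_n}$. Logarithms are in base $2$.

A code is a list $\x_1,\dots,\x_M$, with repetitions allowed. A sequence of codes has rate $R$ if $\frac1n\log M\to R$. A \emph{nested code} is the sublist indexed by a nonempty set $\cA\subseteq\{1,\dots,M\}$, and the original list is its mother code. The total error and the average error probability of $\cA$ are
\begin{equation}
T(\cA)=\min_{\Pi}\sum_{m\in\cA}\Tr[\sigma^{\x_m}(I-\Pi_m)],\qquad \Pe(\cA)=\frac{T(\cA)}{|\cA|}.
\end{equation}
The minimum is over all positive operator-valued measures (POVMs), so that $\Pi_m\succeq0$ and $\sum_m\Pi_m\preceq I$.

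Fix a distribution $Q$ on $\cX$. After dropping unused letters, $Q$ has full support. Random codewords are drawn independently, either from $Q^n$ (the i.i.d.\ ensemble) or uniformly from the words of a type $Q_n\to Q$ (the constant-composition ensemble). For a given sequence of mother codes, the quantity of interest is
\begin{equation}\label{eq:nest}
\En(R)=\sup_{(\cA_n)}\ \limsup_{n\to\infty}-\frac1n\log\Pe(\cA_n),
\end{equation}
where the supremum is over \emph{all} sequences of nested codes of rate $R$.

Let $B(x,x')=\Tr\sqrt{\sigma^x}\sqrt{\sigma^{x'}}$, extended multiplicatively to words. For a distribution $\pi$ on $\cX\times\cX$, let $I(\pi)$ be its mutual information and let $d(\pi)=-\sum\pi(x,x')\log B(x,x')\in[0,\infty]$. Let $\cS(P)$ be the set of symmetric $\pi$ with marginals $P$. For $s\ge0$, put
\begin{equation}\label{eq:E0}
E_0(s,P)=\max_a\Bigl\{-\log\Tr\Bigl[\Bigl(\sum_xa(x)(\sigma^x)^{\frac1{1+s}}\Bigr)^{1+s}\Bigr]-(1+s)D(P\|a)\Bigr\},
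\end{equation}
where $a$ ranges over distributions on $\cX$. The constant-composition random coding and expurgated exponents, and their maximum, are
\begin{align}
\Er(R,P)&=\max_{0\le s\le1}\{E_0(s,P)-sR\},\\
\Eex(R,P)&=\min\{d(\pi)+I(\pi)-R:\ \pi\in\cS(P),\ I(\pi)\le R\},\label{eq:Eex}\\
\Es(R,P)&=\max\{\Er(R,P),\Eex(R,P)\}.
\end{align}
The minimum in \eqref{eq:Eex} is finite exactly when $R$ is at least
\[
R_\infty(P)=\min\{I(\pi):\pi\in\cS(P),\ d(\pi)<\infty\}.
\]
By strict convexity it then has a unique minimizer $\pi_R$. Let $\pix$ be the minimizer without the constraint $I(\pi)\le R$. We set $\Rx(P)=I(\pix)$ and call $(R_\infty,\Rx)$ the expurgated region. The critical rate is $\Rc(P)=\partial_sE_0(s,P)|_{s=1}$.

Expurgation is due to Gallager \cite{gallager}. Burnashev and Holevo \cite{BH} extended it to pure-state channels, and Holevo \cite{holevo} to all CQ channels. The random coding exponent conjectured in \cite{BH} was shown to be achievable by Renes \cite{renes} and by Li and Yang \cite{LY}, and Cheng and Liu \cite{CL} proved the conjectured ensemble bound. We write $E_{\rm r}(R,Q)$ and $E_{\rm ex}(R,Q)$ for the i.i.d.\ exponents of \cite{BH,holevo}. Their maximum is at most $\Es(R,Q)$, and the two agree after optimization over $Q$. For the random coding part this is visible in \eqref{eq:E0}. For \eqref{eq:Eex}, the Csisz\'ar--K\"orner--Marton form \cite{CK}, it is the same identity as for classical channels \cite{scarlett}. Upper bounds on the reliability function match these exponents above the critical rate and, in the absence of orthogonal states, at rate zero \cite{dalai,DW}. In between, the reliability function is not known in general.

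Cocco and Fonollosa \cite{CF} studied what individual i.i.d.\ codes achieve over CQ channels. They showed that the exponent is typically at least $\max\{E_{\rm r}(R,Q),E_{\rm ex}(2R,Q)+R\}$. They also showed, extending \cite{CGF}, that discarding a vanishing fraction of the codewords leaves a code in which every codeword attains $E_{\rm ex}(R,Q)$. This leaves open whether a better choice of the nested code gives more, whether a larger mother code helps, and how many codewords really have to go.

The closest converses that we know are classical and do not optimize over nested codes. Exact exponents are known for the unexpurgated typical code \cite{BF,merhav} and for a random Gilbert--Varshamov construction \cite{RGV}. The analysis of the expurgated union bound in \cite{scarlett} is exponentially tight for that bound. It is remarked in \cite{CGF} that the exponent of a single codeword, decoded within the mother code, concentrates at the expurgated exponent. Tamir \emph{et al.} \cite{tamir} bound the probability of an unusually good code, at best by $\exp(-2^{nR-o(n)})$. This does not survive a union bound over the $2^M$ sublists of a code.

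\subsection{Contribution}
\subsubsection{First Contribution}
For a mother code of positive rate $R\ne R_\infty(Q)$, Theorem~\ref{th:1} gives $\En(R)=\Es(R,Q)$ almost surely. The converse comes from a counting statement: among the codes of composition $Q_n$, the fraction whose exponent exceeds $\Es(R,Q)$ by a fixed amount is at most $2^{-cnM}$ for some $c>0$.

\subsubsection{Second Contribution}
Theorem~\ref{th:2} treats mother codes of rate $R+\Delta$. Under the conditions listed in the abstract, $\En(R)$ is constant in $\Delta$ on an interval $[0,\Delta_0)$. Searching an exponentially larger list for its best $2^{nR}$ codewords is then no better than expurgating the first $2^{nR}$. In the expurgated region the outcome is decided, apart from singular and reducible cases, by the sign of the smallest eigenvalue of $\pi_R$.

\subsubsection{Third Contribution}
Theorem~\ref{th:3} gives the exact trade-off between the number of discarded codewords and the exponent of the average error probability. At low rates it joins the two results of \cite{CF} by a convex curve.

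To our knowledge, the converse parts of the three theorems are new even for commuting states, except where they follow from sphere packing. They rest on the next two lemmas. The first is a reverse union bound for quantum states. Its proof starts from the Holevo--Curlander bound (see \cite{tyson}).

\begin{lemma}\label{lem:op}
Let $\Gamma_1,\dots,\Gamma_M$ and $\Theta$ be orthogonal projections with $\|\sum_m\Theta\Gamma_m\Theta\|\le L$, and let $\Theta^\perp=I-\Theta$. Every POVM satisfies
\begin{equation}
\sum_m\Tr[\Gamma_m(I-\Pi_m)]\ge\frac1{4(L+2)}\sum_{m\ne m'}\Bigl(\Tr[\Gamma_m\Gamma_{m'}]-\Tr[\Gamma_m\Theta^\perp\Gamma_{m'}\Theta^\perp]\Bigr).
\end{equation}
\end{lemma}

The second is a weighted form of the container argument of Kleitman and Winston \cite{KW}.

\begin{lemma}\label{lem:sample}
Let $\X_1,\dots,\X_M$ be independent with law $\mu$ on a finite set, and let $k$ be a symmetric kernel with values in $[0,1]$. Let $\ell\ge2$ be an integer and let $p\ge32\ell/M$. Suppose that
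\begin{equation}\label{eq:super}
\sum_{\x,\x'\in S}\mu(\x)\mu(\x')k(\x,\x')\ge p\,\mu(S)^2\qquad\text{whenever }\mu(S)\ge2^{-\ell}.
\end{equation}
Then, except with probability at most $(\ell+2)^M2^{-(\ell-1)M/8}$, every $\cA$ with $|\cA|\ge M/2$ satisfies
\[
\sum_{m\ne m'\in\cA}k(\X_m,\X_{m'})\ge\frac{M^2p}{128\ell}.
\]
\end{lemma}

Both proofs are in the Appendix. For $\ell=\lfloor cn\rfloor$ and large $n$, the exceptional probability is at most $2^{-cnM/9}$.

\subsection{Code Ensembles and POVM}\label{sec:tools}
The POVM is optimized anew for each nested code, so our converses hold for every receiver. A POVM for a code also serves each of its sublists. Hence
\begin{equation}\label{eq:add}
T(\cA\cup\cA')\ge T(\cA)+T(\cA')\qquad\text{for disjoint }\cA,\cA'.
\end{equation}
All almost sure statements come from the first Borel--Cantelli lemma, so the dependence between different blocklengths is immaterial. We use three known bounds.
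\begin{itemize}
\item[(H)] Every code has a POVM under which each codeword $m$ has error probability at most $\sum_{m'\ne m}B(\x_m,\x_{m'})$ \cite{holevo}.
\item[(CL)] For $M$ independent codewords with any common law, and $0\le s\le1$, we have $\EE\Pe\le2M^s\Tr[(\EE(\sigma^{\X})^{1/(1+s)})^{1+s}]$ \cite{CL}.
\item[(DW)] For codes of rate $R$ and compositions $P_n\to P$, and for $0<\varepsilon<R$, the limit superior of the exponent of the maximal error probability is at most $\sup_{s\ge0}\{E_0(s,P)-s(R-\varepsilon)\}$, with $E_0$ in the form \eqref{eq:aug} \cite[Theorem 1]{DW}.
\end{itemize}
The following auxiliary facts are of a standard kind and are proved in the Appendix.

\begin{lemma}\label{lem:prop}
\begin{itemize}
\item[(a)] For $s>0$, with $\tau$ ranging over density operators,
\begin{equation}\label{eq:aug}
E_0(s,P)=\min_\tau\ -(1+s)\sum_xP(x)\log\Tr\bigl[(\sigma^x)^{\frac1{1+s}}\tau^{\frac s{1+s}}\bigr].
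\end{equation}
In $s\ge0$, the function $E_0$ is concave, upper semicontinuous, and differentiable at $1$. In $P$, the function $E_0(s,P)+(1+s)D(P\|Q)$ is convex and lower semicontinuous.
\item[(b)] If $\X$ is uniform on the words of type $P$, then $\Tr[(\EE(\sigma^{\X})^{1/(1+s)})^{1+s}]\le2^{-nE_0(s,P)+O(\log n)}$.
\item[(c)] If both marginals of $\pi$ are $P$, then $d(\pi)+I(\pi)=E_0(1,P)+D(\pi\|\pix)$. For $R\ge R_\infty$ we have $I(\pi_R)=\min\{R,\Rx\}$. For $R_\infty<R<\Rx$ there are $\rho>1$ and a function $u$, positive on the support of $P$, such that
\begin{equation}\label{eq:tilt}
\pi_R(x,x')=u(x)u(x')B(x,x')^{1/\rho}.
\end{equation}
\item[(d)] At any $P$ of full support, $E_0(s,\cdot)$, $\Rx$ and $\Rc$ are continuous. If also $R>R_\infty(P)$, then this inequality persists near $P$, and $\pi_R$ is continuous at $P$.
\end{itemize}
\end{lemma}

\begin{lemma}\label{lem:pair}
\begin{itemize}
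\item[(a)] If the joint type of $(\x,\x')$ is within $\eta$ of a symmetric distribution, the code formed by these two words has $T\ge B(\x,\x')\,2^{-O(\eta n+\sqrt n)}$.
\item[(b)] If $\pi\in\cS(P)$ has a positive diagonal, there is $K<\infty$ such that $\pi^n(S\times S)\ge P^n(S)^K$ for all $n$ and all $S\subseteq\cX^n$.
\end{itemize}
\end{lemma}

Part (b) is due to H\k{a}z\l a, Holenstein and Mossel \cite{HHM}. Distances between distributions are in the $\ell_1$ norm.

Finally, let $\pi\in\cS(P)$ have $d(\pi)<\infty$, and let $P_n\to P$ be types with the support of $P$. There are symmetric joint types $\hat\pi_n\to\pi$ with marginals $P_n$ and $d(\hat\pi_n)\to d(\pi)$. To obtain them, shrink the off-diagonal entries by a factor $1-o(1)$, round them down, and complete the diagonal. The pairs of joint type $\hat\pi_n$ form a regular graph on the words of type $P_n$, of edge density $2^{-nI(\pi)+o(n)}$. We call it the \emph{$\pi$-graph}.

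\section{First Result}\label{sec:first}

\begin{theorem}\label{th:1}
Let the mother code be drawn from either ensemble at a rate $R>0$ with $R\ne R_\infty(Q)$. Almost surely,
\begin{equation}
\En(R)=\Es(R,Q).
\end{equation}
Moreover, every $E<\Es(R,Q)$ is attained by each codeword of a nested code that omits an exponentially small fraction of the mother code.
\end{theorem}

\subsection{Good Codes Are Rare}
Let $P$ have full support. We call $(R,P,E)$ \emph{$c$-rare} if the following holds for all types $P_n\to P$ and all sizes $M=M_n$ of rate $R$: a random code of size $M$ and constant composition $P_n$ satisfies
\begin{equation}\label{eq:rare}
\PP[\Pe\le2^{-nE}]\le2^{-cnM}\qquad\text{for all large }n.
\end{equation}

\begin{proposition}\label{prop:rare}
If $R>R_\infty(P)$ and $E>\Es(R,P)$, then $(R,P,E)$ is $c$-rare for some $c>0$.
\end{proposition}

\begin{proof}
Let $\mu$ be uniform on the words of type $P_n$. We distinguish four cases.

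\emph{Case A: $R\le\Rx$.} Here $I(\pi_R)=R$ and $d(\pi_R)=\Eex(R,P)<E$. Mixing $\pi_R$ with a small multiple of $\pi_{R_\infty}$ gives
\begin{equation}\label{eq:caseA}
\pi\in\cS(P),\qquad I(\pi)<R,\qquad d(\pi)<E.
\end{equation}
The rest of this case uses only \eqref{eq:caseA}. After mixing in a little of the diagonal coupling, we may assume that $\pi$ has a positive diagonal.

Let $k$ be the indicator that the joint type of a pair is within $\eta$ of $\pi$ and is supported in the support of $\pi$. Then $\pi^n(k=0)$ is exponentially small. If $S$ is a set of words of type $P_n$ with $\mu(S)\ge2^{-cn}$, Lemma~\ref{lem:pair}(b) gives $\pi^n(S\times S)\ge2^{-Kcn-o(n)}$. For small enough $c=c(\eta)$, the pairs in $S\times S$ with $k=1$ therefore have $\pi^n$-probability at least $2^{-\eta n}$. On these pairs,
\[
\mu(\x)\mu(\x')\ge P^n(\x)P^n(\x')\ge\pi^n(\x,\x')\,2^{-n(I(\pi)+O(\eta))}.
\]
Thus \eqref{eq:super} holds with $\ell=\lfloor cn\rfloor$ and $p=2^{-n(I(\pi)+O(\eta))}$. For small $\eta$, the product $Mp$ grows exponentially.

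By Lemma~\ref{lem:sample}, except with probability $2^{-cnM/9}$, every half of the code contains a pair with $k=1$. A maximal family of disjoint such pairs then has at least $M/4$ members. Now \eqref{eq:add} and Lemma~\ref{lem:pair}(a) give $\Pe\ge2^{-n(d(\pi)+O(\eta)+o(1))}$, which exceeds $2^{-nE}$ for small $\eta$.

\emph{Case B: $\Rx<R<\Rc$.} Disjoint pairs no longer suffice, and exponentially many neighbors of each codeword must be counted. Write $E_1=E_0(1,P)=d(\pix)+\Rx$. Choose $s>1$ and $\gamma>0$ such that
\begin{equation}\label{eq:gamma}
R>\Rx(P)+2\gamma,\qquad E_0(s,P)-(s-1)(R+\gamma)>E_0(1,P)+3\gamma.
\end{equation}
For words of type $P_n$, write the spectral decomposition as $\sigma^{\x}=\sum_{\lambda\in\Lambda}\lambda\Gamma^{\x}_\lambda$. The set $\Lambda$ of distinct positive eigenvalues does not depend on $\x$ and has polynomial size. Let $\bar\Gamma_\lambda=\EE\Gamma_\lambda^{\X}$, and let $\Theta_\lambda$ project onto the eigenspaces of $\bar\Gamma_\lambda$ with eigenvalue at most $2^{-n(R+\gamma)}$. Define the symmetric nonnegative kernels
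\begin{equation}
g(\x,\x')=\sum_\lambda\lambda\Tr[\Gamma^{\x}_\lambda\Gamma^{\x'}_\lambda],\qquad
w(\x,\x')=\sum_\lambda\lambda\Tr[\Gamma^{\x}_\lambda\Theta_\lambda^\perp\Gamma^{\x'}_\lambda\Theta_\lambda^\perp].
\end{equation}
Note that $g\le B$.

\emph{Step 1: every half of the code has a large sum of $g$.} Let $\tau$ attain \eqref{eq:aug} at $s=1$, and let $\|\cdot\|_2$ be the Hilbert--Schmidt norm. Apply the Cauchy--Schwarz inequality over $\lambda$, and then against $(\sqrt\tau)^{\otimes n}$. For every $S$ this gives
\begin{equation}\label{eq:psd}
\sum_{\x,\x'\in S}\mu(\x)\mu(\x')g(\x,\x')\ge\frac1{|\Lambda|}\Bigl\|\sum_{\x\in S}\mu(\x)\sqrt{\sigma^{\x}}\Bigr\|_2^2\ge\mu(S)^2\,2^{-nE_1-o(n)}.
\end{equation}
Put $b=2^{-n(d(\pix)-\gamma)}$. By Lemma~\ref{lem:prop}(c) and Pinsker's inequality, every $\pi$ with marginals $P$ and $d(\pi)\le d(\pix)-\gamma$ has $d(\pi)+I(\pi)\ge E_1+4\gamma'$. Here $\gamma'>0$ depends only on $\gamma$ and on the largest finite value of $-\log B$. Counting joint types and passing to their limit points, we get
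\[
\EE\bigl[B(\X,\X')\mathbf 1\{B(\X,\X')>b\}\bigr]\le2^{-n(E_1+4\gamma')+o(n)}.
\]
This is negligible in \eqref{eq:psd} when $\mu(S)\ge2^{-\gamma'n}$. Hence $k=b^{-1}g\,\mathbf 1\{B\le b\}$ satisfies \eqref{eq:super} with $\ell=\lfloor\gamma'n\rfloor$ and $p=2^{-n(\Rx+\gamma)-o(n)}$. By \eqref{eq:gamma}, $Mp$ grows exponentially. Lemma~\ref{lem:sample} shows that, except with probability $2^{-\gamma'nM/9}$,
\begin{equation}\label{eq:gsum}
\sum_{m\ne m'\in\cA}g(\X_m,\X_{m'})\ge M^22^{-nE_1-o(n)}\qquad\text{whenever }|\cA|\ge M/2.
\end{equation}

\emph{Step 2: some half of the code is suitable for Lemma~\ref{lem:op}.} By permutation invariance, $\EE w(\X,\x')$ is the same for all $\x'$ of type $P_n$. For large $n$ it therefore equals
\begin{equation}\label{eq:wbar}
\sum_\lambda\lambda\Tr[\bar\Gamma_\lambda^2\Theta_\lambda^\perp]\le2^{n(s-1)(R+\gamma)}\sum_\lambda\lambda\Tr\bar\Gamma_\lambda^{1+s}\le2^{-n(E_1+2\gamma)}.
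\end{equation}
The last step uses $\lambda^{1/(1+s)}\bar\Gamma_\lambda\preceq\EE(\sigma^{\X})^{1/(1+s)}$, Lemma~\ref{lem:prop}(b),(d), and \eqref{eq:gamma}.

We use the matrix exponential potential of Ahlswede and Winter \cite{AW},
\[
\Phi(\cA)=\sum_\lambda\Tr\exp\Bigl(\sum_{m\in\cA}\Theta_\lambda\Gamma_\lambda^{\X_m}\Theta_\lambda\Bigr).
\]
Start with $\cA=\emptyset$ and reveal the codewords in order. Add $m$ to $\cA$ if
\[
\sum_{m'\in\cA}w(\X_m,\X_{m'})\le M2^{-n(E_1+\gamma)}\quad\text{and}\quad\Phi(\cA\cup\{m\})\le\Bigl(1+\frac1M\Bigr)\Phi(\cA).
\]
Given the past, the first test fails with probability at most $2^{-\gamma n}$, by \eqref{eq:wbar}. For the second, use the Golden--Thompson inequality and $e^Y\preceq I+2Y$ for $0\preceq Y\preceq I$. They show that the nonnegative increment of $\Phi$ has conditional mean at most $2^{1-n(R+\gamma)}\Phi(\cA)$. So the second test fails with probability at most $2M2^{-n(R+\gamma)}$.

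For large $n$, each index is thus rejected with conditional probability at most $2^{-\gamma n/2}$. The final set has $|\cA|\ge M/2$ except with probability $2^M2^{-\gamma nM/4}$. By construction,
\[
\sum_{m\ne m'\in\cA}w(\X_m,\X_{m'})\le2M^22^{-n(E_1+\gamma)},\qquad\Phi(\cA)\le3|\Lambda|(\dim\mathcal H)^n.
\]
The second bound gives $\|\sum_{m\in\cA}\Theta_\lambda\Gamma_\lambda^{\X_m}\Theta_\lambda\|\le L$ for all $\lambda$, with $L=O(n)$.

\emph{Step 3.} Apply Lemma~\ref{lem:op} on $\cA$ for each $\lambda$, multiply by $\lambda$, and sum. With \eqref{eq:gsum},
\[
T(\cA)\ge\frac1{4(L+2)}\sum_{m\ne m'\in\cA}(g-w)(\X_m,\X_{m'})\ge M^22^{-nE_1-o(n)}.
\]
The whole code has $\Pe\ge T(\cA)/M$. This exceeds $2^{-nE}$, because $E>\Es(R,P)\ge E_1-R$. Hence \eqref{eq:rare} holds with
\begin{equation}\label{eq:cB}
c=\min\{\gamma,\gamma'\}/10,
\end{equation}
which does not depend on $E$.

\emph{Case C: $R>\Rc$.} By concavity of $E_0$, the bound (DW) equals $\Er(R-\varepsilon,P)<E$ for small $\varepsilon$. Apply it to the better half of the codewords of a code. It follows that the probability in \eqref{eq:rare} is eventually zero, so every $c$ works.

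\emph{Case D: $R=\Rc>\Rx$.} Choose $R'\in(\Rx,R)$ and $E'$ with $\Es(R',P)<E'<E$. By Case B, $(R',P,E')$ is $c$-rare for some $c$. Cut the code into $q=\lfloor M/M'\rfloor$ blocks of size $M'=\lceil2^{nR'}\rceil$. If $\Pe\le2^{-nE}$, then by \eqref{eq:add} at least half of the blocks have $\Pe\le2^{-nE'}$. The blocks are independent, so this has probability at most $2^q2^{-cnM'q/2}\le2^{-cnM/3}$.
\end{proof}

We record a consequence of Case A. For every $P$,
\begin{equation}\label{eq:line}
\Er(r,P)=E_0(1,P)-r\qquad\text{for }0\le r\le\Rx(P).
\end{equation}
Indeed, restrict the alphabet to the support of $P$ and take $R>\Rx$. By (CL), constant-composition random codes attain $\Er(R,P)$. By Case A with $\pi=\pix$, they do not exceed $d(\pix)$. Letting $R\downarrow\Rx$ gives $\Er(\Rx,P)+\Rx\le E_0(1,P)$. Since $\Er(r,P)+r$ is nondecreasing and at least $E_0(1,P)$, \eqref{eq:line} follows. In particular, $\Es(R,P)=d(\pi_R)$ in the expurgated region.

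\subsection{From Rare Codes to Nested Codes}
\begin{lemma}\label{lem:transfer}
Let the mother code have rate $R+\Delta$, with $R>0$ and $\Delta\ge0$. Put $\mathcal K=\{P:D(P\|Q)\le\Delta\}$ for the i.i.d.\ ensemble and $\mathcal K=\{Q\}$ for the constant-composition ensemble. If for each $P\in\mathcal K$ the triple $(R,P,E)$ is $c_P$-rare with $c_P>\Delta$, then $\En(R)\le E$ almost surely.
\end{lemma}

\begin{proof}
Fix $P\in\mathcal K$. There is $0<\eta<\min\{R,(c_P-\Delta)/2\}$ such that \eqref{eq:rare} holds for the size $M'=\lceil2^{n(R-\eta)}\rceil$, uniformly over the types within $\eta$ of $P$. Otherwise, violations with $\eta\to0$ could be assembled into sequences $P_n$, $M_n$ that violate \eqref{eq:rare}.

The mother code has at most $2^{n(\Delta+\eta+o(1))M'}$ nested codes of size $M'$. In both ensembles, codewords conditioned on their types are independent and uniform. Take a union bound over these nested codes and over types. Almost surely, for large $n$, no nested code of size $M'$ with a single type within $\eta$ of $P$ has $\Pe\le2^{-nE}$.

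Finitely many of these open neighborhoods cover $\mathcal K$. By Markov's inequality, almost surely at most $2^{n(R-\eta')}$ codewords have types outside their union, for some $\eta'>0$ and all large $n$. Suppose that a sequence of nested codes of rate $R$ had $\Pe\le2^{-nE-1}$ infinitely often. Their better halves would contain $2^{nR-o(n)}$ codewords of one type in one of the neighborhoods, each with error probability at most $2^{-nE}$. Any $M'$ of them contradict the preceding paragraph.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:1}]
For $R>R_\infty(Q)$, Proposition~\ref{prop:rare} and Lemma~\ref{lem:transfer} with $\Delta=0$ give $\En(R)\le\Es(R,Q)$. For $R<R_\infty(Q)$ this is trivial.

Let $E<E'<\Es(R,Q)$. Lemma~\ref{lem:direct} below, whose proof does not use this section, gives $\Pe\le2^{-nE'}$ after removing an exponentially small fraction of the codewords. Under the optimal POVM, at most a fraction $2^{-n(E'-E)}$ of the remaining codewords have error probability above $2^{-nE}$. Remove these too and keep the POVM.
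\end{proof}

\section{Second Result}\label{sec:second}
We now give the designer exponentially more codewords to choose from. In the statement, $R_\infty$, $\Rx$, $\Rc$ and $\pi_R$ are evaluated at $Q$, and $\pi_R$ is viewed as a symmetric matrix.

\begin{theorem}\label{th:2}
Let $R>R_\infty$, and let the mother code have rate $R+\Delta$.
\begin{itemize}
\item[(a)] Let the ensemble be constant composition, or i.i.d.\ with $Q$ a local maximizer of $\Es(R,\cdot)$. Assume that either
\begin{itemize}
\item[(i)] $R>\Rx$ and $R\ne\Rc$, or
\item[(ii)] $R<\Rx$ and $\pi_R$ is irreducible and positive definite.
\end{itemize}
Then there is $\Delta_0>0$ such that $\En(R)=\Es(R,Q)$ almost surely, for every $0\le\Delta<\Delta_0$.
\item[(b)] If $R<\Rx$ and $\pi_R$ has a negative eigenvalue, then in both ensembles $\En(R)>\Es(R,Q)$ almost surely, for every $\Delta>0$.
\end{itemize}
\end{theorem}

By \eqref{eq:tilt}, the conditions on $\pi_R$ are conditions on the matrix $[B(x,x')^{1/\rho}]$. Jelinek \cite{jelinek} used its positive semidefiniteness to show that multi-letter inputs do not improve the expurgated \emph{bound}. Part (b) is an elementary counterpart of that observation. Part (a) concerns the true error probability of every nested code.

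The constant $c$ of Case A may vanish as $E$ approaches $\Es$, so part (a)(ii) needs another estimate.

\begin{lemma}\label{lem:spec}
Let $\pi_0$ be a symmetric, irreducible, positive definite joint distribution. There are $c_0>0$ and a neighborhood of $\pi_0$ with the following property for all large $n$. For every symmetric joint type $\pi$ in the neighborhood, let $\mathsf K$ be the transition matrix that takes $\x$ to a uniform $\x'$ having joint type $\pi$ with it. Then all eigenvalues of $\mathsf K$ are at least $-2^{-c_0n}$.
\end{lemma}

\begin{proof}
Choose $\nu\in(0,1]$ and the neighborhood so that $\pi\succeq\nu I$ throughout. Put $j=\lfloor\nu^2n/8\rfloor$. We first show that $\mathsf K$ has a nonnegative quadratic form on functions of the first $j$ coordinates.

Let $U_1,\dots,U_n$ be a list in which the matrix $|x\rangle\langle x'|$ occurs $n\pi(x,x')$ times. For $J\subseteq\{1,\dots,j\}$, define
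\[
W_J=\sum_{\iota:J\to\{1,\dots,n\}\text{ injective}}\ \bigotimes_{i\in J}U_{\iota(i)},\qquad V_J=\sum_{t=1}^nU_t^{\otimes J}.
\]
These symmetric operators act on the factors $J$ of $(\mathbb R^{\cX})^{\otimes j}$ and as the identity on the others, with $W_\emptyset=I$. We have $V_{\{i\}}\succeq\nu nI$, and $\|V_J\|=n\|\pi\|\le n$ for $J\ne\emptyset$. M\"obius inversion on set partitions, grouped by the block $G$ that contains a given $i\in J$, yields
\begin{equation}\label{eq:rec}
W_J=\sum_{G:\ i\in G\subseteq J}(-1)^{|G|-1}(|G|-1)!\;V_GW_{J\setminus G}.
\end{equation}

We claim that $W_J\succeq\frac{\nu n}2W_{J\setminus\{i\}}\succeq0$ for all $i\in J$. The induction on $|J|$ resembles the one in the Lov\'asz local lemma. The operators $V_G$ and $W_{J\setminus G}$ act on different factors, so the induction hypothesis gives
\[
\pm V_GW_{J\setminus G}\preceq nW_{J\setminus G}\preceq n\Bigl(\frac2{\nu n}\Bigr)^{|G|-1}W_{J\setminus\{i\}}.
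\]
There are at most $j^r/r!$ blocks of size $r+1$, and $2j/(\nu n)\le\nu/4$. Thus \eqref{eq:rec} gives
\[
W_J\succeq\Bigl(\nu n-n\sum_{r\ge1}(\nu/4)^r\Bigr)W_{J\setminus\{i\}}\succeq\frac{\nu n}2W_{J\setminus\{i\}},
\]
which proves the claim. Up to a positive factor, $W_{\{1,\dots,j\}}$ is the joint law of the first $j$ coordinates of a uniform pair of joint type $\pi$. Hence $\langle f,\mathsf Kf\rangle\ge0$ whenever $f$ depends only on those coordinates.

For the remaining eigenvalues we use the trace method, as in \cite{BKLM}. Let $\theta<0$ be an eigenvalue. Since $\mathsf K$ commutes with coordinate permutations, its eigenspace contains an irreducible representation of the symmetric group. This is indexed by a partition $\xi$ of $n$ with at most $|\cX|$ parts \cite{sagan}.

If $\xi_1\ge n-j$, the branching rule gives an eigenvector fixed by all permutations of the last $n-j$ coordinates. On a type class such a function depends only on the first $j$ coordinates, which contradicts $\theta<0$. So $\xi_1<n-j$. By the hook length formula, the multiplicity of $\theta$ is at least
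\[
2^{nH(\xi/n)-O(\log n)}\ge(n/\xi_1)^n2^{-O(\log n)}\ge2^{j-O(\log n)}.
\]

Let $K_1$ be the single-letter matrix $\pi(x'|x)$. Entrywise, $\mathsf K\le2^{O(\log n)}K_1^{\otimes n}$. For each fixed positive integer $h$ we obtain
\[
2^j\theta^{2h}\le2^{O(\log n)}\Tr\mathsf K^{2h}\le2^{O(\log n)}(\Tr K_1^{2h})^n.
\]
At $\pi_0$, the eigenvalue $1$ of $K_1$ is simple and the others lie in $(0,1)$. We can therefore fix $h$ and shrink the neighborhood so that $\log\Tr K_1^{2h}\le\nu^2/16$ on it. Any $c_0<\nu^2/(32h)$ now works.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:2}]
(a) Theorem~\ref{th:1}, applied to the first $2^{nR-o(n)}$ codewords, gives $\En(R)\ge\Es(R,Q)$. For the converse it suffices to find one $c>0$ such that $(R,P,E)$ is $c$-rare for all $P$ near $Q$ and all $E>\Es(R,P)$. Lemma~\ref{lem:transfer} then applies for all small $\Delta$ and every $E>\Es(R,Q)$. In the i.i.d.\ ensemble this last step uses local optimality of $Q$.

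Under (i) with $R<\Rc$, Lemma~\ref{lem:prop}(d) shows that \eqref{eq:gamma} holds near $Q$ with fixed $s$ and $\gamma$. So \eqref{eq:cB} provides $c$. If $R>\Rc$, Case C applies near $Q$.

Under (ii), apply Lemma~\ref{lem:spec} with $\pi_0=\pi_R$. For $P$ near $Q$, Lemma~\ref{lem:prop}(d) lets us choose the distribution $\pi$ of \eqref{eq:caseA} inside the neighborhood of that lemma, whatever the value of $E>\Es(R,P)$. Let $k$ be the edge indicator of the $\pi$-graph, and let $p_0$ be its density. Separating the constant eigenfunction of $\mathsf K$ gives
\[
\sum_{\x,\x'\in S}\mu(\x)\mu(\x')k(\x,\x')\ge p_0\bigl(\mu(S)^2-2^{-c_0n}\mu(S)\bigr).
\]
Thus \eqref{eq:super} holds with $p=p_0/2$ and $\ell=\lfloor c_0n/2\rfloor$. The last paragraph of Case A now gives $c=c_0/18$.

(b) Write $\pi=\pi_R$ in the form \eqref{eq:tilt}. Then $2\sum_xQ(x)\log(u(x)/Q(x))=R+d(\pi)/\rho$. Take $v$ with $v^{\mathsf T}\pi v<0$. Subtracting its $Q$-mean does not increase this form, so assume $\sum_xQ(x)v(x)=0$.

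Consider the words whose two halves have prescribed types tending to $Q(1+\varepsilon v)$ and $Q(1-\varepsilon v)$, with overall type $Q_n$ in the constant-composition case. They have probability $2^{-n(O(\varepsilon^2)+o(1))}$. For small $\varepsilon$, the mother code almost surely contains $\lceil2^{nR}\rceil$ of them for large $n$. The first $\lceil2^{nR}\rceil$ are independent and uniform on this set, and their law is at most
\[
2^{-n(R+d(\pi)/\rho)/2+o(n)}\prod_{t=1}^nu(x_t)\bigl(1\pm\varepsilon v(x_t)\bigr),
\]
where the sign is that of the half containing $t$. Hence
\[
2^{nR}\,\EE B(\X,\X')^{1/\rho}\le2^{-nd(\pi)/\rho+o(n)}(1+\varepsilon^2v^{\mathsf T}\pi v)^n.
\]
By (H), the right side bounds the mean of the $1/\rho$-th power of each codeword's error probability. By Markov's inequality, almost surely half of these codewords attain the exponent $d(\pi)-\rho\log(1+\varepsilon^2v^{\mathsf T}\pi v)$. This exceeds $d(\pi)=\Es(R,Q)$.
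\end{proof}

\section{Third Result}\label{sec:third}
Return to a mother code of rate $R>0$. Let $N_n(E)$ be the least number of codewords whose removal leaves $\Pe\le2^{-nE}$.

Put $R_P=R-D(P\|Q)$. For $0\le\beta\le R$, let $\cP_\beta=\{P:R_P\ge\beta\}$ in the i.i.d.\ ensemble and $\cP_\beta=\{Q\}$ in the constant-composition ensemble. With $J(\pi)=D(\pi\|Q\times Q)$, define on $\cP_\beta$
\begin{align}
f_1(P)&=R-R_P+\Er(R_P,P)=\max_{0\le s\le1}\{E_0(s,P)+(1+s)D(P\|Q)-sR\},\label{eq:f1}\\
f_2(P)&=R-\beta+\Eex(2R_P-\beta,P)=\min_{\pi\in\cS(P):\,J(\pi)\le2R-\beta}\{d(\pi)+J(\pi)-R\},\label{eq:f2}
\end{align}
and set
\begin{equation}
F(\beta)=\max\Bigl\{\min_{\cP_\beta}f_1,\ \min_{\cP_\beta}f_2\Bigr\}.
\end{equation}
For constant composition this reads $F(\beta)=\max\{\Er(R,Q),\Eex(2R-\beta,Q)+R-\beta\}$.

Each minimum is the value of a convex program on a compact set, with constraints that tighten linearly in $\beta$. So $F$ is nondecreasing, convex and lower semicontinuous, hence left-continuous. Its right endpoint is $F(R)=\Es(R,Q)$. At $\beta=0$ in the i.i.d.\ ensemble, Lagrange duality gives $\min f_2=E_{\rm ex}(2R,Q)+R$, the low-rate threshold of \cite{CF}.

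\begin{theorem}\label{th:3}
In either ensemble, if $F(0)<E<\Es(R,Q)$, then almost surely
\begin{equation}
\lim_{n\to\infty}\frac1n\log\bigl(1+N_n(E)\bigr)=\beta(E)\triangleq\max\{\beta\in[0,R]:F(\beta)\le E\},
\end{equation}
and $\beta(E)<R$.
\end{theorem}

The direct part is the following lemma. By left-continuity of $F$, it covers every $E<\Es(R,Q)$.

\begin{lemma}\label{lem:direct}
If $0\le\beta<R$ and $E<F(\beta)$, then almost surely $N_n(E)\le2^{n\beta+o(n)}$.
\end{lemma}

\begin{proof}
Consider the i.i.d.\ ensemble. First remove the codewords whose type is outside $\cP_\beta$. Then remove both members of every pair whose joint type has $J>2R-\beta$. Each step removes at most $2^{n\beta+o(n)}$ codewords on average.

Given their indices, the survivors of the first step are independent with law $Q^n$ conditioned on an event of probability $1-o(1)$. Apply (CL), the triangle inequality for the Schatten $(1+s)$-norm over types, and Lemma~\ref{lem:prop}(b). For each $s\in[0,1]$ this gives
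\[
\EE T\le M\max_{P\in\cP_\beta}2^{-n[E_0(s,P)+(1+s)D(P\|Q)-sR]+o(n)}.
\]
By Lemma~\ref{lem:prop}(a) and Sion's minimax theorem, the best $s$ yields the exponent $\min f_1$. The second step does not increase $T$.

After the second step, (H) gives $\EE T\le M^2\max_\pi2^{-n(d(\pi)+J(\pi))+o(n)}$. Here $\pi$ has both marginals in $\cP_\beta$ and $J(\pi)\le2R-\beta$. Symmetrizing $\pi$ preserves $d$ and these constraints, and does not increase $J$. So $\EE T/M$ also has exponent at least $\min f_2$.

Markov's inequality with a factor $n^2$ makes all these bounds almost sure. In the constant-composition ensemble, omit the first step and use the same estimates with $Q_n$ in place of $Q$. Lower semicontinuity handles the limit $Q_n\to Q$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:3}]
Since $F(R)>E$, we have $\beta(E)<R$. Lemma~\ref{lem:direct} with $\beta\downarrow\beta(E)$ gives the upper bound. For the lower bound, we may assume $\beta(E)>0$ and fix $0<\beta<\beta(E)$. Convexity and $F(0)<E$ give $F(\beta)<E$.

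We first find one composition at which both $f_1$ and $f_2$ are small. Both are at least the convex function $f_0(P)=E_0(1,P)+2D(P\|Q)-R$. If $R_P\ge\Rx(P)$, then $2R_P-\beta\ge\Rx(P)$ and $f_2(P)=f_0(P)$. Otherwise \eqref{eq:line} gives $f_1(P)=f_0(P)$. Hence the nonempty closed subsets $\{f_1\le F(\beta)\}$ and $\{f_2\le F(\beta)\}$ of $\cP_\beta$ have the convex set $\{f_0\le F(\beta)\}$ as their union. By connectedness they share a point $P$.

Put $r=R_P\ge\beta$ and restrict the alphabet to the support of $P$. Take types $P_n\to P$, with $P_n=Q_n$ in the constant-composition case. Almost surely the mother code contains $M'=2^{nr-o(n)}$ codewords of type $P_n$, and the first $M'$ form a constant-composition random code $\mathcal C'$. Fix $\varepsilon>0$, and let any $2^{n(\beta-\varepsilon)}$ or fewer codewords be removed.

Suppose that $r>\Rx(P)$, so that $\Es(r,P)=\Er(r,P)$. What remains of $\mathcal C'$ still has rate $r$. By Theorem~\ref{th:1}, it has
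\[
T\ge2^{n(r-\Er(r,P))-o(n)}=2^{n(R-f_1(P))-o(n)}.
\]

Suppose instead that $r\le\Rx(P)$. Let $\pi=\pi_{2r-\beta}$, which exists because $f_2(P)<\infty$. It satisfies $r\le I(\pi)\le2r-\beta$. Let $p$ be the density of the $\pi$-graph, and consider the first $q=\min\{M',\lfloor1/(n^4p)\rfloor\}=2^{nr+o(n)}$ codewords of $\mathcal C'$. The number of edges among them has mean $\binom q2p\ge2^{n\beta-o(n)}$. By regularity the edge indicators are pairwise independent, so this number concentrates by Chebyshev's inequality. The mean number of pairs of edges that share an index is at most $q^3p^2\le q^2p/n^4$. Almost surely there are therefore $2^{n(2r-I(\pi))-o(n)}$ disjoint edges, and the removal destroys a vanishing fraction of them. By \eqref{eq:add} and Lemma~\ref{lem:pair}(a),
\[
T\ge2^{n(2r-I(\pi)-d(\pi))-o(n)}=2^{n(R-f_2(P))-o(n)}.
\]

In both cases the expurgated mother code has $\Pe\ge2^{-nF(\beta)-o(n)}>2^{-nE}$. Thus $N_n(E)>2^{n(\beta-\varepsilon)}$ for large $n$. Let $\beta\uparrow\beta(E)$ and $\varepsilon\downarrow0$.
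\end{proof}

\section{Examples}
\subsection{Binary Channels}
Let $|\cX|=2$, let $b=B(1,2)\in(0,1)$, and let $Q$ be uniform. Then $R_\infty=0$ and $\Rx=1-h_2(b/(1+b))$, where $h_2$ is the binary entropy. The matrix $[B^{1/\rho}]$ is irreducible and positive definite for every $\rho$. For constant composition, Theorem~\ref{th:2}(a) therefore applies at all positive rates other than $\Rx$ and $\Rc$. If $2R\le\Rx$, then in both ensembles
\[
F(\beta)=h_2^{-1}(1-2R+\beta)\log\frac1b+R-\beta,
\]
with the inverse taken in $[0,1/2]$.

The binary channel of \cite{CF} with purity $0.9$ and angle $\pi/6$ has $b\approx0.585$ and $\Rx\approx0.050$. At $R=0.02$ we find $F(0)\approx0.316$, $F(0.01)\approx0.318$ and $F(0.02)\approx0.322$. Reaching $F(0.01)$ requires discarding $M^{1/2+o(1)}$ codewords, and no nested code of rate $R$ exceeds $F(0.02)$.

\subsection{Three Pure States}
Take the qubit states $|0\rangle,|+\rangle,|1\rangle$ and any composition of full support. The matrix $[B^{1/\rho}]$ is irreducible, with eigenvalues $1$ and $1\pm2^{1/2-1/\rho}$. As $R$ decreases through the expurgated region, $\rho$ runs from $1$ to $\infty$. In the constant-composition ensemble a small excess rate is useless while $\rho<2$, and every positive excess rate helps once $\rho>2$. Both alternatives of Theorem~\ref{th:2} thus occur for one channel.

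\section{Conclusion}
For finite CQ channels and positive rates other than $R_\infty(Q)$, no rule for discarding codewords at unchanged rate, and no measurement, takes a typical i.i.d.\ or constant-composition code beyond $\Es(R,Q)$. Under the conditions of Theorem~\ref{th:2}(a), the limit persists when the mother code has a slightly higher rate. Theorem~\ref{th:3} gives the exact cost of each exponent between $F(0)$ and the limit.

These results concern codes nested in random codes, and they give no new bound on the reliability function itself. We have not settled Theorem~\ref{th:1} at $R_\infty$, or Theorem~\ref{th:2} at $\Rx$, at $\Rc$, and for positive semidefinite $\pi_R$ that are singular or reducible.

\section*{Appendix}
\subsection{Proof of Lemma \ref{lem:op}}
Let $V$ map the external direct sum of the ranges of the $\Gamma_m$ to the ambient space by $V(v_1,\dots,v_M)=\sum_mv_m$. Then $VV^*=S\triangleq\sum_m\Gamma_m$ and $V^*V=G=I+H$, where $H$ has zero diagonal blocks and off-diagonal blocks $\Gamma_m\Gamma_{m'}$.

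Operator monotonicity gives $\sqrt S\succeq\Gamma_m$. Hence $\sum_m\Tr[\Gamma_m\Pi_m]\le\Tr\sqrt S=\Tr\sqrt G$. Put $Y=\sqrt G-I$. Since $\sum_m\Tr\Gamma_m=\Tr G=\Tr I$,
\begin{equation}\label{eq:Y}
\sum_m\Tr[\Gamma_m(I-\Pi_m)]\ge\Tr(G-\sqrt G)=\tfrac12\|Y\|_2^2.
\end{equation}
Let $K$ be $V^*\Theta V$ with its diagonal blocks set to zero. These blocks are positive semidefinite, so $K\preceq V^*\Theta V\preceq LI$. From $H=2Y+Y^2$ we get
\[
\Tr[HK]\le2\|Y\|_2\|K\|_2+L\|Y\|_2^2\le(L+2)\|Y\|_2^2+\tfrac12\|K\|_2^2.
\]
Therefore $\|H\|_2^2-\|H-K\|_2^2\le2(L+2)\|Y\|_2^2$. The off-diagonal blocks of $H-K$ are $\Gamma_m\Theta^\perp\Gamma_{m'}$, so the left side is the sum in the statement. Combine this with \eqref{eq:Y}.\hfill$\square$

\subsection{Proof of Lemma \ref{lem:sample}}
Put $t=Mp/(32\ell)\ge1$, and suppose that $\cA$ violates the conclusion. Fewer than $M/4$ of its indices have row sum above $t$. So there is $\mathcal B\subseteq\cA$ with $|\mathcal B|\ge M/4$ and $\sum_{m'\in\mathcal B\setminus\{m\}}k(\X_m,\X_{m'})\le t$ for all $m\in\mathcal B$.

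We mark indices of $\mathcal B$ in rounds. We maintain a set $S$, initially the whole space, that contains $\X_m$ for every unmarked $m\in\mathcal B$. A new round starts as long as $\mu(S)\ge2^{1-\ell}$. If $\mathcal F$ is the set of indices marked so far in the current round, define
\[
U=\Bigl\{\x\in S:\sum_{m\in\mathcal F}k(\x,\X_m)\le t\Bigr\},\qquad
S'=\Bigl\{\x\in U:\sum_{\x'\in U}\mu(\x')k(\x,\x')<\frac{p\,\mu(S)}2\Bigr\}.
\]
All unmarked codewords of $\mathcal B$ lie in $U$. Also $\mu(S')<\mu(S)/2$, since otherwise $S'$ would violate \eqref{eq:super}. While some unmarked $m\in\mathcal B$ has $\X_m\notin S'$, mark it and update $U$ and $S'$. When there is none, replace $S$ by $S'$ and end the round.

Each marking increases
\[
\sum_{\x\in S}\mu(\x)\min\Bigl\{t+1,\sum_{m\in\mathcal F}k(\x,\X_m)\Bigr\}
\]
by at least $p\mu(S)/2$. A round therefore marks at most $2(t+1)/p\le M/(8\ell)$ indices. There are at most $\ell$ rounds. At the end, at least $M/8$ unmarked codewords lie in a set of measure below $2^{1-\ell}$.

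Label each index by its round, or as unmarked in $\mathcal B$, or as outside $\mathcal B$. There are at most $(\ell+2)^M$ labelings. For a fixed labeling, the final set is a function of the marked codewords alone. The unmarked ones all fall in it with probability at most $2^{-(\ell-1)M/8}$. A union bound finishes the proof.\hfill$\square$

\subsection{Proof of Lemma \ref{lem:prop}}
(a) Put $\alpha=1/(1+s)$, $A=\sum_xa(x)(\sigma^x)^\alpha$ and $Z=\Tr A^{1+s}$. The inequalities of Jensen and H\"older give
\[
\sum_xP(x)\log\frac{a(x)\Tr[(\sigma^x)^\alpha\tau^{1-\alpha}]}{P(x)}\le\log\Tr[A\tau^{1-\alpha}]\le\alpha\log Z.
\]
This proves ``$\le$'' in \eqref{eq:aug}. The objective in \eqref{eq:E0} is invariant under scaling of $a$, and it has a maximizer with the support of $P$. Stationarity there reads $a(x)\Tr[(\sigma^x)^\alpha A^s]=ZP(x)$. So $\tau=A^{1+s}/Z$ gives equality.

For full-rank $\tau$, the function $\log\Tr[(\sigma^x)^\alpha\tau^{1-\alpha}]$ is convex in $\alpha$. The objective in \eqref{eq:aug} is the negative of a perspective of a convex function, so it is concave in $s$. Thus $E_0(\cdot,P)$ is an infimum of continuous concave functions on $[0,\infty)$. It lies above the smooth function obtained by fixing $a$ at its optimum for $s=1$, and touches it at $1$. Hence it is differentiable there. Finally, $E_0(s,P)+(1+s)D(P\|Q)$ is the supremum over positive $a$ of the affine functions $(1+s)\sum_xP(x)\log(a(x)/Q(x))-\log Z$.

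(b) The uniform law on the type class is at most $(n+1)^{|\cX|}2^{nD(P\|a)}a^n$. Use the optimal $a$ and monotonicity of $\Tr(\cdot)^{1+s}$.

(c) For $\rho\ge1$, maximize $-\log\sum a(x)a(x')B(x,x')^{1/\rho}-2D(P\|a)$ over $a$. Stationarity shows that $\pi'\propto a(x)a(x')B(x,x')^{1/\rho}$ has marginals $P$. For every $\pi$ with these marginals, $I(\pi)+d(\pi)/\rho$ equals this maximum plus $D(\pi\|\pi')$. Taking $\rho=1$ gives the first identity.

If $I(\pi_R)<R$, then $\pi_R$ is a local, hence global, minimizer of $d+I$. This gives $I(\pi_R)=\min\{R,\Rx\}$. For $R_\infty<R<\Rx$, Slater's condition holds. So $\pi_R$ minimizes $d+\rho I$ for some $\rho>1$, and it equals the corresponding $\pi'$.

(d) A finite convex function is continuous in the interior of the simplex, so (a) gives continuity of $E_0(s,\cdot)$. Derivatives of convergent concave functions converge where the limit is differentiable, so $\Rc$ is continuous. If $P_i\to P$, every limit point of the corresponding $\pix$ has $d+I\le E_0(1,P)$. Uniqueness gives continuity of $\pix$, and hence of $\Rx$.

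If $R>R_\infty(P)$, the value \eqref{eq:Eex} is approached by distributions with $I<R$ and a positive diagonal, as in Case A. Adjusting their diagonals makes them feasible for all nearby marginals. So $R>R_\infty$ persists and $\Eex(R,\cdot)$ is upper semicontinuous at $P$. The same limit point argument gives continuity of $\pi_R$.\hfill$\square$

\subsection{Proof of Lemma \ref{lem:pair}}
(a) Assume $B(\x,\x')>0$. Take product eigenbases $(e_i)$ and $(e'_j)$ of the two states, with eigenvalues $\lambda_i$ and $\lambda'_j$. The Nussbaum--Szko\l a bound \cite{NS} states that
\[
T\ge\tfrac12\sum_{i,j}\min\{\lambda_i,\lambda_j'\}|\langle e_i|e'_j\rangle|^2=\tfrac12B(\x,\x')\,\EE\,2^{-|Y|/2}.
\]
Here $Y=\log(\lambda_i/\lambda_j')$, and $(i,j)$ has probability $\sqrt{\lambda_i\lambda_j'}|\langle e_i|e'_j\rangle|^2/B(\x,\x')$. The variable $Y$ is a sum of $n$ independent bounded terms. The mean of the $t$-th term is an antisymmetric function of $(x_t,x_t')$. Hence $\EE|Y|=O(\eta n+\sqrt n)$, and Jensen's inequality finishes the proof.

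(b) For small $\theta\in(0,1/2]$, the distribution $\pi$ is a mixture of two kinds of components. One is a point mass on the diagonal. The other is the law of two uniform elements of a two-letter set that agree with probability $\theta$. Condition on the sequence $\boldsymbol U$ of components. Then $\X$ and $\X'$ are uniform on the same binary cube, with correlation $2\theta-1$.

By reverse hypercontractivity \cite{MORSS}, uniform binary strings with correlation $\varrho$ fall in two prescribed sets of measure $\delta$ with probability at least $\delta^{2/(1-|\varrho|)}$. Thus $\PP[\X,\X'\in S\mid\boldsymbol U]\ge\PP[\X\in S\mid\boldsymbol U]^{1/\theta}$. Jensen's inequality gives the claim with $K=1/\theta$.\hfill$\square$

\end{document}
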